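# Near-Ties Confirm Themselves: A Sharp Threshold for Greedy Active Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels for reward models are expensive, and a natural way to save them is to query pairs whose confidence interval straddles zero. Zhao and Jun (2026) turn this idea into a greedy rule with fixed-design intervals, and show that it saves a factor of the dimension $d$ on a canonical instance. We determine how wide the intervals must be for the rule to be correct in general. The critical radius is $\sqrt{d\log d}$ standard errors, with leading constant exactly one. We construct a pool of polynomial size on which every radius from the fixed-design one up to $(1-\varepsilon)\sqrt{d\log d}$ fails. With probability tending to one, the rule certifies every arm, misclassifies half of them, and never recovers. No estimator can repair this, even from infinitely many greedy labels. Above the threshold, the rule is correct on every pool whose margins are at least inverse polynomial.

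## 1 Introduction

Reinforcement learning from human feedback fits a reward model to pairwise comparisons. Each comparison takes an annotator's time, so the choice of pairs matters. Zhao and Jun (2026) model this choice as active classification. Each of $n$ pairs has a feature vector $z\in\mathbb R^d$, and the learner must find the sign of every logit $z^\top\theta^*$.

Their guiding idea is that the location of a confidence interval matters as well as its width. It leads to two algorithms. The first uses experimental design and ends by collecting its labels a second time, because its confidence bound requires a fixed design. The second greedily queries the arm whose interval reaches farthest across zero, applying the same fixed-design bound to adaptively collected data. They analyze it on one instance, with orthogonal arms and smallest margin $\Delta$. There it needs $\tilde O(d+\Delta^{-2})$ labels, against $\tilde O(d\Delta^{-2})$ for G-optimal sampling.

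We ask how far the guarantee for the greedy algorithm can be extended. Fixed-design intervals are known to fail under adversarial sampling, but one might hope that such a natural rule is harmless. We show that it builds an adversarial design by itself, and we find the exact radius that prevents this.

Our contributions are the following. Here $\beta$ is the radius of the intervals in standard errors.

- **A lower bound.** On an explicit pool of size $\mathrm{poly}(d)$, every radius with $\log n\le\beta^2\le(1-\varepsilon)d\log d$ leads to a certified and permanent error on half of the arms (Theorem 1). Changing the estimator, changing the stopping rule, or collecting every label twice does not help (Theorem 2).
- **A matching upper bound.** A radius with $\beta^2\approx(1+\varepsilon)\,d\log(d\log(1/\Delta))$ suffices on every pool (Theorem 3). The dependence on the margin is only doubly logarithmic, and the threshold $d\log d$ is sharp (Corollary 4).
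- **The cost of correctness.** With a radius above the threshold, the greedy rule loses its factor-$d$ advantage on the canonical instance (Proposition 5).

**Notation:** We write $[k]=\{1,\dots,k\}$, $\|z\|_M=\sqrt{z^\top Mz}$ and $\mu(u)=1/(1+e^{-u})$. Logarithms are natural. Asymptotic notation refers to $d\to\infty$ with $\varepsilon$ fixed.

## 2 Related Work

The greedy score of Zhao and Jun (2026) is known in level set estimation as the straddle heuristic (Bryan et al., 2005). Gotovos et al. (2013) and Inatsu et al. (2024) prove guarantees for versions of it with logarithmic or randomized radii. Those guarantees average over a Gaussian prior, whereas we require correctness for each $\theta^*$.

For arbitrary adaptive designs, the self-normalized bound of Abbasi-Yadkori et al. (2011) gives a squared radius of order $d\log t$ after $t$ samples. Faury et al. (2020) give a logistic version by truncating the Gaussian mixture, a device we borrow for Theorem 3. Khamaru et al. (2021) prove lower bounds for adaptive regression, and Lattimore (2023) shows that the self-normalized bound cannot be improved in continuous time. These are the closest precedents for our construction. Our pool uses their geometry of many coordinates coupled through a shared one. In those works the sampling rule is designed to cause bias. Here the rule is given, and only the pool and the parameter can be chosen.

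Failures of natural algorithms are also known. Lai and Robbins (1982) show that repeatedly sampling the estimated root of a regression line can get stuck with positive probability. That rule has no exploration bonus. Hamidi and Bayati (2020) stack biased blocks to show that linear Thompson sampling needs an inflated posterior. Ben Yahmed et al. (2026) ask whether LinUCB needs valid confidence sets to have low regret. We know of no earlier result that locates the critical radius of the straddle rule, even in order of magnitude.

## 3 Preliminaries

A pool $\mathcal Z$ consists of $n$ arms that span $\mathbb R^d$ and have norm at most one. Querying $z$ returns an independent label that equals $1$ with probability $\mu(z^\top\theta^*)$ and $0$ otherwise. The margin is $\min_z|z^\top\theta^*|>0$. The goal is to find every $\operatorname{sign}(z^\top\theta^*)$.

The maximum likelihood estimator (MLE) is undefined without data, so we give the greedy rule a non-adaptive *warm start*. Time $t$ counts the queries made after it, and sums over the data include it. Let $\hat\theta_t$ be the MLE, and let $H_t(\theta)=\sum_s\dot\mu(z_s^\top\theta)z_sz_s^\top$. The *remaining uncertainty* of an arm is

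$$\mathsf{RU}_t(z)=\beta_t\|z\|_{H_t(\hat\theta_t)^{-1}}-|z^\top\hat\theta_t| .$$

The *greedy rule* (Zhao and Jun, 2026, Algorithm 3) queries a maximizer of $\mathsf{RU}_t$. Ties are broken in any way that depends only on the past and on independent randomness. If the MLE does not exist, any arm may be queried.

An arm is *certified* when $\mathsf{RU}_t(z)<0$. The rule *stops* when all arms are certified. To cover fixed budgets as well, we also follow it beyond this time.

### 3.1 Confidence Interval

Zhao and Jun take their radius from the fixed-design bound of Jun et al. (2021). Once every arm has been queried, it is

$$\beta^2=2.4^2\log\bigl(2(2+n)/\delta\bigr). \tag{1}$$

They state the width with $H_t(\theta^*)$ and use $H_t(\hat\theta_t)$ in experiments. Theorems 1 and 3 hold for both choices. We will use the following bound for adaptive data.

**Fact** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $z_s$ be predictable, let $\xi_s$ be conditionally centered and 1-subgaussian, let $V_t=\sum_{s\le t}z_sz_s^\top$, and fix $W\succ0$. With probability at least $1-\delta$, for all $t$,*

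$$\Bigl\|\sum_{s\le t}\xi_sz_s\Bigr\|^2_{(V_t+W)^{-1}}\le\log\frac{\det(V_t+W)}{\det W}+2\log\frac1\delta .$$

### 3.2 Intuition

Suppose the arms fall into $d-1$ blocks. Each block has its own intercept, and all blocks share a feature $x\in[-1,1]$, such as a difference in response length. Suppose that $x$ has no true effect and that its estimated slope is slightly positive by chance.

If a block's labels have been too high so far, its estimated near-tie lies at smaller $x$, so the rule queries there. The new labels regress to the mean and come out lower. The fit attributes this drop to $x$. A block whose labels have been too low gives the mirror image, which also supports a positive slope. Every block therefore confirms the initial error.

When the counts per block grow by a factor $R$, the squared z-score of the spurious slope grows to about $d\log R$. The width term would force a test of the slope when $R$ reaches about $d$. By then the squared z-score is $d\log d$. If this exceeds $\beta^2$, the slope already looks significant and is never tested.

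## 4 Lower Bound for the Greedy Rule

Let $k=d-1$, let $A$ be a large absolute integer, and put $\eta=d^{-A}$. We take $A=10^{11}$ and have not tried to reduce it. Define

$$\mathcal X=\eta\mathbb Z\cap[-1,1],\qquad \mathcal Z_d=\{z_{i,x}=(e_i+xe_d)/2:\ i\in[k],\ x\in\mathcal X\}.$$

The arms with first index $i$ form *block* $i$. The warm start queries every arm $m\ge1$ times, so each block starts with $N_0=m|\mathcal X|$ labels. Put $\Delta_0=d^{-A-2}N_0^{-1/2}$.

Fix $\varepsilon\in(0,1)$. We allow any deterministic radii that satisfy

$$\log n\le\beta_t^2\le(1-\varepsilon)\,d\log d\ \ \text{for all }t,\qquad \beta_0\le\beta_t\le2\beta_0\ \ \text{for }t\le mn. \tag{2}$$

For fixed $\delta$ and large $d$, this includes (1). The $o(1)$ terms below are uniform in $m$, the radii and the tie-breaking rule.

**Theorem 1** (Certified and permanent error). *Assume (2). There is a $\theta^*$ with $|z^\top\theta^*|=\Delta_0$ for all $z\in\mathcal Z_d$ such that the following holds with probability $1-o(1)$. The greedy rule stops within $(dm)^{O(1)}$ queries. At that time and at every later time, $\hat\theta_t$ misclassifies a fraction $1/2-o(1)$ of the pool.*

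The proof is in Appendix A.1.

The model is well specified and its logits are close to zero. The pool is also easy for other strategies. It suffices to query the two arms $x=\pm1$ of each block $O(\Delta_0^{-2}\log(d/\delta))$ times and interpolate.

A union bound over time does not help. For $m\le\mathrm{poly}(d)$, adding $O(\log t)$ to (1) keeps the radius within (2) until after the wrong stop.

The next theorem shows that the fault lies in the queries themselves. In particular, the resampling step in the first algorithm of Zhao and Jun does not rescue the second.

**Theorem 2** (No estimator helps). *Assume (2). There is a prior on parameters with positive margin on $\mathcal Z_d$ with the following property. Suppose a procedure sees the entire infinite sequence of greedy queries and labels, together with a second independent label for each query. Then it classifies all arms correctly with probability $o(1)$.*

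The proof is in Appendix A.2.

## 5 A Matching Upper Bound

The Fact gives a valid squared radius of order $d\log(1/\Delta)$, which grows as the margin shrinks. We improve on it by using the greedy rule itself. While its intervals are valid, the rule keeps $H_t(\theta^*)$ close to one of a few deterministic matrices. These matrices can then serve as regularizers in the analysis.

**Theorem 3** (Correctness). *Let $\varepsilon,\delta,\Delta\in(0,1]$ and $\Lambda=\log(e/\Delta)$. Consider any pool and any $\theta^*$ with margin at least $\Delta$. Suppose the radius is a constant $\beta$, and*

$$\beta^2\ge(1+\varepsilon)\Bigl(d\log\frac{10^7d\Lambda}{\varepsilon^3}+2\log\frac{4\Lambda}\delta\Bigr),\qquad \max_{z\in\mathcal Z}\|z\|_{H_0(\theta^*)^{-1}}\le\frac{\varepsilon}{40\beta}.$$

*With probability at least $1-\delta$, the greedy rule stops within $40d\beta^2\Lambda/(\kappa_0\Delta^2)$ queries and then classifies every arm correctly. Here $\kappa_0=\min_z\dot\mu(z^\top\theta^*)$.*

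The proof is in Appendix A.3. The second condition has the same form as the burn-in condition of Jun et al. (2021). The radius depends neither on $n$ nor on the largest logit.

**Corollary 4** (Sharp threshold). *Fix $c>0$ and $C\ge2A$. Run the greedy rule with $\beta^2=c\,d\log d$ after querying every arm $d^2$ times. Consider its worst-case probability of failing to stop with all signs correct, over instances with $d^{-C}\le|z^\top\theta^*|\le1$ for all $z$. This probability tends to $1$ if $c<1$ and to $0$ if $c>1$.*

*Proof.* For $c<1$, apply Theorem 1, where $\Delta_0\ge d^{-2A}$. For $c>1$, apply Theorem 3 with $\delta=e^{-d}$ and $\varepsilon<\min\{1,c-1\}$. Its conditions hold for large $d$, because $\Lambda=O(\log d)$ and $\|z\|^2_{H_0(\theta^*)^{-1}}\le1/(d^2\dot\mu(1))$. ∎

### 5.1 Back to the Canonical Instance

**Proposition 5.** *Let $\mathcal Z=\{e_1,\dots,e_d\}$ and $\theta^*=(1,\dots,1,\Delta)$. With a constant radius $\beta$, the greedy rule uses more than $\beta^2/\Delta^2$ labels before stopping, except with probability at most $2\beta^2\Delta^{-2}e^{-\beta^2/8}$.*

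The proof is in Appendix A.4. For inverse-polynomial $\Delta$, a radius above the threshold therefore costs at least $d\log d/\Delta^2$ labels. Up to a constant, this is the cost of uniform sampling with a majority vote on each arm.

## 6 Conclusion

Querying estimated near-ties can create the evidence that appears to justify them. Preventing this on all pools takes a radius of $\sqrt{d\log d}$, about $\sqrt d$ times the fixed-design radius for pools of polynomial size.

Our example is asymptotic, with a very large pool and small margins, so it does not contradict the good empirical results of Zhao and Jun (2026). The threshold for pools of size $O(d)$ remains open. It would also be useful to have a checkable condition on the pool under which (1) is safe.

# Appendix

## A Proofs

Put $T=d^{2A+2}N_0$, so that $T\Delta_0^2=d^{-2}$. Call $\theta^*$ *small* if all its logits on $\mathcal Z_d$ have absolute value at most $\Delta_0$.

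The KL divergence from a fair coin to a label with logit $u$ is at most $u^2/8$. By the chain rule and Pinsker's inequality, for small $\theta^*$,

$$\text{the history up to time }T\text{ is within total variation }O(1/d)\text{ of its law under fair coins.} \tag{3}$$

This remains true if each query receives a second label. Both lower bounds rest on the following proposition, which is proved in Appendix B.

**Proposition 6** (Lock-in). *Assume (2). There are a stopping time $\tau\le T$, a sign $\iota$ and points $x_1^*,\dots,x_k^*\in\mathcal X$, all functions of the history up to $\tau$, with the following properties. Uniformly over small $\theta^*$, with probability $1-o(1)$:*

1. *The rule does not stop before $\tau$.*
2. *Every query after $\tau$ is one of the arms $z_{i,x_i^*}$, which we call anchors.*
3. *For all $t\ge\tau$, the MLE exists, its logits lie in $[-1,1]$, and $\operatorname{sign}(z_{i,x}^\top\hat\theta_t)=\iota\operatorname{sign}(x-x_i^*)$ whenever $x\ne x_i^*$.*

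### A.1 Proof of Theorem 1

Draw $\chi\in\{\pm1\}^k$ uniformly and let $\theta^*=2\Delta_0(\chi,0)$. Every arm of block $i$ then has logit $\chi_i\Delta_0$.

By (3), at a cost $o(1)$ in probability we may treat $(\iota,x^*)$ as independent of $\chi$. Given $(\iota,x^*)$, the classifier in item 3 errs on a fraction $q_i$ or $1-q_i$ of the non-anchor arms of block $i$, according to $\chi_i$. By Hoeffding's inequality, its overall error is $1/2\pm o(1)$ with probability $1-o(1)$.

It remains to bound the stopping time. Recode the labels as $\pm1$ and let $j_0=\lceil\Delta_0^{-3}\rceil$. By Hoeffding's inequality, with probability $1-o(1)$ the first $j_0$ labels of every anchor after $\tau$ have a mean of absolute value at least $\Delta_0/3$.

The likelihood equation for coordinate $i$ is

$$\sum_{s\in\text{block }i}\bigl(y_s-\tanh(z_s^\top\hat\theta_t/2)\bigr)=0 .$$

The labels up to time $\tau$ contribute $O(T)=o(j_0\Delta_0)$. So when anchor $i$ has exactly $j_0$ new labels, its fitted logit is at least $\Delta_0/2$ in absolute value. Its width is at most $3\beta_t/\sqrt{j_0}=o(\Delta_0)$, so it is certified.

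By time $\tau+kj_0$, the rule selects an anchor in this state. That anchor maximizes $\mathsf{RU}_t$, so all arms are certified. Averaging over $\chi$ gives a fixed $\theta^*$ as claimed.

The proof also covers widths computed from $H_t(\theta^*)$. That matrix equals $\dot\mu(\Delta_0)\sum_sz_sz_s^\top$ for every $\chi$, and it satisfies the width estimate in Lemma 7 below. ∎

### A.2 Proof of Theorem 2

Write the logit of $z_{i,x}$ as $\gamma_i+x\gamma_d$, and let $r=\Delta_0/(3d^2)$. Draw independently

$$\gamma_d\sim U[r,2r],\qquad\gamma_1\sim U[-r,r],\qquad\gamma_i\sim U[d^2r,2d^2r]\quad(2\le i\le k).$$

This parameter is small and almost surely has positive margin. We make three changes to the experiment, each costing $o(1)$ in total variation.

1. By (3), make the history up to $\tau$ and its second labels independent of $\gamma$.
2. By Proposition 6, restrict all later queries to anchors. The later data then depend on $\gamma$ only through $c_i=\gamma_i+x_i^*\gamma_d$, $i\in[k]$.
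3. Replace $c_i$ by $\gamma_i$ for $i\ge2$. This costs at most $2k/d^2$.

Given the history up to $\tau$, the output now depends on $(\gamma_1,\gamma_d)$ only through $c_1$. Correct signs on block 1 locate the root $-\gamma_1/\gamma_d\in[-1,1]$ in an interval of length $\eta$. They therefore locate $c_1/\gamma_d$ in such an interval.

The pair $(c_1,\gamma_d)$ lies in $[-3r,3r]\times[r,2r]$ and has density at most $1/(2r^2)$. The event $|c_1|<r\sqrt\eta$ has probability at most $\sqrt\eta$. For any other $c_1$, the values of $\gamma_d$ compatible with a given interval have measure at most $4r^2\eta/|c_1|\le4r\sqrt\eta$. So the success probability is at most $13\sqrt\eta+o(1)$. ∎

### A.3 Proof of Theorem 3

Put $\alpha=\varepsilon/20$, and let $R^2$ be the expression in parentheses in the theorem. Write

$$H_t=H_t(\theta^*),\quad w_t(z)=\|z\|_{H_t^{-1}},\quad\Delta_z=|z^\top\theta^*|,\quad\xi_t=\sum_s\bigl(y_s-\mu(z_s^\top\theta^*)\bigr)z_s .$$

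By assumption $w_t\le w_0\le\alpha/(2\beta)$. We use throughout that $\log\dot\mu$ is 1-Lipschitz.

**Deterministic regularizers.** Call $\bar h\in\{1,\frac12,\frac14,\dots\}$ a *level* if $\bar h\ge\Delta$. There are at most $2\Lambda$ levels. For each level, put $\tilde z=\alpha\beta z/(\bar h+\Delta_z)$. By Kiefer and Wolfowitz (1960), some convex combination $U$ of the matrices $\tilde z\tilde z^\top$ satisfies $\|\tilde z\|^2_{U^{-1}}\le d$ for all $z$. Let $W=\alpha(U+H_0)/2$.

Let $\mathcal K=\{\lambda:\max_z|z^\top\lambda|\le\alpha\}$. For $\lambda\in\mathcal K$, the process $\exp(\lambda^\top\xi_t-\frac12e^\alpha\|\lambda\|_{H_t}^2)$ is a supermartingale with mean at most one. Let $\bar M_t$ be its integral over $\mathcal K$ against $\mathcal N(0,W^{-1})$. By Ville's inequality, with probability at least $1-\delta$ we have $\bar M_t<2\Lambda/\delta$ for all $t$ and all levels. We work on this event.

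**Induction.** We show that, up to and including the stopping time,

$$\|\hat\theta_t-\theta^*\|_{H_t}\le(1-2\alpha)\beta. \tag{4}$$

Under (4), every fitted logit is within $\alpha/2$ of the truth, so the width of $z$ is within a factor $e^{\alpha/4}$ of $\beta w_t(z)$. Hence certified signs are correct, and

$$\alpha\beta w_t(z)-\Delta_z\le\mathsf{RU}_t(z)\le2\beta w_t(z)-\Delta_z .$$

Suppose that at all times $s<t$, (4) holds and the rule does not stop. Let $h=\min_{s<t}\max_z\mathsf{RU}_s(z)\in[0,1]$, with $h=1$ if $t=0$. Then

$$\alpha\beta w_t(z)\le h+\Delta_z\ \ (z\in\mathcal Z),\qquad 2\beta w_{s-1}(z_s)\ge h+\Delta_{z_s}\ \ (1\le s\le t). \tag{5}$$

Write $\dot\mu_s=\dot\mu(z_s^\top\theta^*)$ and $q=\sum_{s=1}^t\dot\mu_s/(d\beta^2)$. By (5), the matrix determinant lemma and AM–GM,

$$\frac{dq\Delta^2}4\le\sum_{s=1}^t\dot\mu_sw_{s-1}(z_s)^2\le2\log\frac{\det H_t}{\det H_0}\le2d\log(1+q).$$

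Since $\log(1+q)\le\sqrt q$, we get $q\le64/\Delta^4$. So the sum is at most $10d\Lambda$. This also gives $t\le40d\beta^2\Lambda/(\kappa_0\Delta^2)$.

Take the smallest level $\bar h\ge h$, so that $\bar h+\Delta_z\le3(h+\Delta_z)$. The first half of (5) gives $\|\tilde z\|_{H_t^{-1}}\le1$, and hence $U\preceq H_t$. The second half gives

$$\operatorname{tr}\bigl(U^{-1}(H_t-H_0)\bigr)\le\frac{36d}{\alpha^2}\sum_{s=1}^t\dot\mu_sw_{s-1}(z_s)^2\le\frac{360d^2\Lambda}{\alpha^2}.$$

Therefore $G:=e^\alpha H_t+W\preceq(1+3\alpha)H_t$, and AM–GM gives $\log(\det G/\det W)\le d\log(1000d\Lambda/\alpha^3)$.

Suppose that $\|\xi_t\|_{G^{-1}}\ge R$, and put $\lambda_0=RG^{-1}\xi_t/\|\xi_t\|_{G^{-1}}$. The ellipsoid $\|\lambda-\lambda_0\|_G^2\le2d$ lies in $\mathcal K$, because $R+\sqrt{2d}\le2\beta$. It has mass at least $1/2$ under $\mathcal N(\lambda_0,G^{-1})$. We integrate over it and use its symmetry to drop the term linear in $\lambda-\lambda_0$. This gives

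$$\bar M_t\ge\tfrac12\sqrt{\det W/\det G}\;e^{R^2/2}\ge2\Lambda/\delta,$$

a contradiction. So $\|\xi_t\|_{H_t^{-1}}\le\sqrt{1+3\alpha}\,R$.

Let $r=(1-2\alpha)\beta$. On the ball $\|\theta-\theta^*\|_{H_t}\le r$ we have $H_t(\theta)\succeq e^{-\alpha/2}H_t$. On its boundary, the derivative of the log-likelihood in the direction $\theta-\theta^*$ is therefore at most $r\sqrt{1+3\alpha}\,R-e^{-\alpha/2}r^2$. This is negative because $\beta^2\ge(1+20\alpha)R^2$. By concavity the MLE lies in the ball, which proves (4). ∎

### A.4 Proof of Proposition 5

Suppose arm $e_d$ has $N$ labels, coded as $\pm1$, with sum $S_N$. Its fitted logit $2u$ satisfies $\tanh u=S_N/N$, and its width is $2\beta\cosh(u)/\sqrt N$. Since $|u|\le|\sinh u|$, certifying it requires $|S_N|>\beta\sqrt N$.

For $N\le\beta^2/\Delta^2$ we have $|\mathbb ES_N|\le\beta\sqrt N/2$. Hoeffding's inequality and a union bound over these $N$ finish the proof. ∎

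## B Proof of the Lock-in Proposition

Put $L=\log d$, $K=1000$ and $b_*=1/(L^2\sqrt{N_0})$. Labels are coded as $\pm1$. We omit the time index when it is clear, and $d$ is always large enough.

### B.1 Reduction to Least Squares

Let $N_i$, $\bar x_i$ and $\bar y_i$ be the count, mean position and mean label of block $i$. Let $N^+=\max_iN_i$, and define

$$I=\sum_s(x_s-\bar x_{i_s})^2,\qquad J=\sum_s(x_s-\bar x_{i_s})y_s,\qquad b=J/I,\qquad Z=|b|\sqrt I .$$

Thus $b$ is the fitted common slope and $Z$ is its z-score. Let $V=\sum_sz_sz_s^\top$ and $\tilde\vartheta=V^{-1}\sum_sy_sz_s$. The usual regression formulas give $Z\le\|\tilde\vartheta\|_V$ and

$$f_i(x):=z_{i,x}^\top\tilde\vartheta=\bar y_i+b(x-\bar x_i),\qquad w_i(x):=\|z_{i,x}\|_{V^{-1}}=\sqrt{\frac1{N_i}+\frac{(x-\bar x_i)^2}I}.$$

Initially $\bar x_i=0$ and $I_0\ge kN_0/3$. Widths only decrease, so $w_i(x)\le2/\sqrt{N_0}$ at all times.

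Suppose $(i,x)$ is queried and returns $y$. Put $v=x-\bar x_i$ and $\rho=N_i/(N_i+1)$. With primes for the new values,

$$\bar x_i'=\bar x_i+\frac v{N_i+1},\quad I'=I+\rho v^2,\quad J'=J+\rho v(y-\bar y_i),\quad b'=b+\frac{\rho v(y-f_i(x))}{I'}. \tag{6}$$

**Lemma 7** (Linearization). *Let $\sigma\le t$ and $\|\tilde\vartheta_t\|_{V_\sigma}\le2d$. If $\sigma<t$, assume that all queries to block $i$ after $\sigma$ go to one arm $z_i^*$, where $\|z_i^*\|^2_{V_\sigma^{-1}}\le2/N_{i,\sigma}$. Then $\hat\theta_t$ exists and its logits lie in $[-1,1]$. For each arm $z=z_{i,x}$, both*

$$\bigl|\tfrac12z^\top\hat\theta_t-f_i(x)\bigr|\quad\text{and}\quad\bigl|\tfrac12\mathsf{RU}_t(z)-\bigl(\beta w_i(x)-|f_i(x)|\bigr)\bigr|$$

*are at most $d^{-2}\|z\|_{V_\sigma^{-1}}$.*

*Proof.* Put $\vartheta=\theta/2$ and $r(z)=z^\top\vartheta-\tanh(z^\top\vartheta)$. The likelihood equation reads $\vartheta=\tilde\vartheta_t+\Phi(\vartheta)$, where $\Phi(\vartheta)=V_t^{-1}\sum_sr(z_s)z_s$.

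On the ball $\|\vartheta-\tilde\vartheta_t\|_{V_\sigma}\le d$ we have $|z^\top\vartheta|\le u:=6d/\sqrt{N_0}$ and $|r(z)|\le u^2|z^\top\vartheta|$. Define $\nu$ by $z_{i,x}^\top\nu=r(z_i^*)$ for all $i,x$, with $\nu=0$ if $\sigma=t$. Then $\|\nu\|_{V_\sigma}\le\sqrt{2k}\,u^2\|\vartheta\|_{V_\sigma}$.

The vector $\Phi-\nu$ is the least squares fit to the responses $r(z_s)-z_s^\top\nu$, which vanish after $\sigma$. Hence

$$\|\Phi-\nu\|_{V_\sigma}\le\|\Phi-\nu\|_{V_t}\le u^2\|\vartheta\|_{V_\sigma}+\|\nu\|_{V_\sigma}.$$

So $\|\Phi\|_{V_\sigma}=O(d^4/N_0)$. Brouwer's theorem gives a solution within this distance of $\tilde\vartheta_t$, and by concavity it is $\hat\theta_t/2$.

Finally, $\operatorname{sech}^2(u)V_t\preceq4H_t(\hat\theta_t)\preceq V_t$. So half the width differs from $\beta w_i(x)$ by at most $\beta u^2w_i(x)$. Both errors are small enough, since $N_0\ge d^A$. ∎

Take $\sigma=t$. Whenever $\|\tilde\vartheta\|_V\le d$, the queried arm $(i,x)$ satisfies

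$$(\beta+d^{-2})w_i(x)-|f_i(x)|\ge(\beta-d^{-2})w_j(x')-|f_j(x')|\quad\text{for all }(j,x'). \tag{7}$$

### B.2 Good Events

Until Section B.6, all labels are fair coins. Each block reads its labels from its own infinite sequence, and $\bar y_i(N)$ denotes the mean of the first $N$. Set

$$a=\max\{\beta_0^{-1/2},1/L\},\qquad\zeta=\bigl(\sqrt a+a\beta_0/\sqrt d\bigr)^{1/2}.$$

By (2), $a\to0$, $a\beta_0\to\infty$ and $\zeta\to0$.

Block $i$ has a *positive push* at an even count $N$ if $\bar y_i>0$ on $[N/2,N)$ and

$$\sum_{N/2\le N'<N}\frac{\bar y_i(N')}{N'}>\frac1{\sqrt N}+6\sum_{N'\ge N}\frac{|\bar y_i(N')|}{N'}.$$

A *negative push* is defined with $-\bar y_i$ in place of $\bar y_i$. A block is *typical* if it has pushes of both signs in $[2L^8N_0,L^9N_0]$ and

$$\sum_{L^{11}N_0\le N<RN_0}\bar y_i(N)^2\ge\log R-L^{2/3}\quad\text{for }R=\frac d{2L^6}\text{ and }R=\frac{d^A}2. \tag{8}$$

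**Lemma 8.** *There is an absolute constant $p_0>0$ such that the following hold with probability $1-o(1)$.*

- **(E1)** *$|\bar y_i(N)|\le3\sqrt{L/N}$ for all $i$ and $N_0\le N\le N_0+T$.*
- **(E2)** *$\|\tilde\vartheta_t\|_{V_t}\le d$ for all $t\le T$. In particular, $|b|\le2\sqrt{d/N_0}$.*
- **(E3)** *$|J_0|\ge\zeta\sqrt{kN_0}$, and $|\sum_{s=1}^t\rho_sv_sy_s|\le|J_0|/10$ for all $t\le2akN_0$.*
- **(E4)** *$M_t=\sum_{s=1}^t\rho_sv_sy_s/I_s$ satisfies $|M_t|\le L/\sqrt{I_0}$ for all $t$.*
- **(E5)** *At least $p_0k$ blocks have $\frac12\le\sqrt{N_0}\,|\bar y_i(N)|\le1$ for all $N\in[N_0,2N_0]$.*
- **(E6)** *All but $o(k)$ blocks are typical.*

*Proof.* For (E1), the maximal Hoeffding inequality gives failure probability at most $2d^{-9/4}$ for each block and each of $O(L)$ dyadic ranges.

For (E2), the Fact with $W=V_0$ and $\delta=1/d$ gives $\|\tilde\vartheta_t\|^2_{V_t}\le2d\log(2+4T/N_0)+4L=O(dL)$.

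For (E3), $J_0/\sqrt{I_0}$ is asymptotically standard normal and $\zeta\to0$. The martingale has variance at most $8akN_0$. Kolmogorov's inequality bounds the chance that it reaches $\zeta\sqrt{kN_0}/10$ by $O(a/\zeta^2)=o(1)$.

For (E4), the squared increments of $M$ sum to at most $\sum_s(1/I_{s-1}-1/I_s)\le1/I_0$. Kolmogorov's inequality applies again.

(E5) follows from Donsker's theorem and independence across blocks.

For (E6), by Markov's inequality it suffices to show that each block is typical with probability $1-o(1)$. The sum in (8) has mean $\log R-O(\log L)$. Its variance is $O(L)$, since $\operatorname{Cov}(\bar y(N)^2,\bar y(N')^2)\le2/N'^2$ for $N\le N'$. Chebyshev's inequality gives (8).

For pushes, let $B$ be a Brownian motion. Let $E_j$ be the push event with $\bar y(u)$ replaced by $B_u/u$, sums by integrals, and $N$ by $2^j$. Almost every path with $B_1>0$ enters $E_0$ when a large multiple of $u(1-u)_+$ is added. So $\mathbb P(E_0)>0$ by the Cameron–Martin theorem.

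The events $E_j$ are the images of $E_0$ under Brownian scaling, which is ergodic. Hence $\mathbb P(E_1\cup\dots\cup E_j)\to1$ as $j\to\infty$. For each fixed $j$, Donsker's theorem at scale $\lceil L^8N_0\rceil$ transfers this lower bound to the walk. It applies because the defining inequalities are strict and the tails satisfy $\mathbb E\sum_{N'\ge N}|\bar y(N')|/N'\le3/\sqrt N$. Negative pushes are symmetric. ∎

We work on these events. By the reflection $x\mapsto-x$, we may assume $J_0>0$. In general, $\iota=\operatorname{sign}(J_0)$.

At all times up to $\tau$ we will have $b\eta\sqrt{N^+}\le3K\sqrt L$. Since $\beta^2\ge AL$, the grid point $x'$ nearest to $\bar x_j$ then satisfies

$$|f_j(x')|\le(3+3K)\sqrt{L/N_j}\le\beta/(10\sqrt{N_j}). \tag{9}$$

This arm is not certified, which gives item 1 of Proposition 6.

### B.3 Stage 1: The Initial Error Is Amplified

Let $\tau_1\le2akN_0$ be the first time at which $N^+\ge(1+a)N_0$.

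**Lemma 9.** *$b_{\tau_1}\ge4b_*$.*

*Proof.* Before $\tau_1$ we have $|\bar x_i|\le a$, and up to $\tau_1$ we have $I\le2kN_0$. We claim that if $J\ge J_0/2$, the queried arm satisfies

$$-v\bar y_i\ge|\bar y_i|/4-5b. \tag{10}$$

If $|\bar y_i|\le2b$, this follows from $|v|\le2$. Suppose $\bar y_i>2b$. Then $f_i>0$ on $[-1,1]$, and $w_i(x)^2-w_i(-1)^2\le4a/I$. Comparing with $(i,-1)$ in (7) and multiplying by $I$ gives

$$J(x+1)\le(4a\beta+8kd^{-2})\sqrt{N_0}=o(\zeta\sqrt{kN_0}).$$

So $x=-1+o(1)$, and (10) follows. The case $\bar y_i<-2b$ is symmetric.

Let $J^*$ be the running maximum of $J$. The terms $5b$ accumulated so far sum to at most $30aJ^*$. Apply (6), (10) and (E3) from the time of the maximum. By induction,

$$J\ge J^*-J_0/5-30aJ^*\ge J^*/2$$

throughout the stage. Summing from time $0$ instead gives $J_{\tau_1}\ge\frac1{10}\sum|\bar y_i|$, where the sum runs over the queries of the stage.

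At the last query of the stage, $N_i\ge(1+a)N_0-1$ and $w_i(x)=(1+O(1/k))N_i^{-1/2}$. A block $j$ from (E5) has an arm with $|f_j|\le3/\sqrt{N_j}$. So (7) gives

$$N_j\ge(1-O(1/\beta))N_i\ge(1+a/2)N_0 .$$

Each such block has therefore been queried at least $aN_0/2$ times. Hence $J_{\tau_1}\ge p_0ak\sqrt{N_0}/40$, and $b_{\tau_1}\ge p_0a/(80\sqrt{N_0})\ge4b_*$. ∎

### B.4 Stage 2: The Slope Becomes Significant

Call a time *early* if $N^+\le d^AN_0$, and *late* otherwise. By (E2), $b\eta\sqrt{N^+}\le d^{-2}$ at early times.

Since $w_i'(x)=(x-\bar x_i)/(Iw_i(x))$, the function $\beta w_i$ is $\Gamma b$-Lipschitz on $[-1,1]$, where

$$\Gamma=\min\Bigl\{\frac\beta Z,\ \frac{2\beta\sqrt{N^+}}{bI}\Bigr\}.$$

For a query $(i,x)$, let $x^\circ$ be the point of $[-1,1]$ nearest to the root $\bar x_i-\bar y_i/b$ of $f_i$. Put $\omega=b|x-x^\circ|$.

**Lemma 10** (The rule queries near-ties). *Suppose $t\le T$, $b\ge b_*$ and $b\eta\sqrt{N^+}\le3K\sqrt L$. Suppose $\Gamma\le1-\varepsilon/3$ if $t$ is early, and $\Gamma\le1/100$ if $t$ is late. Then the queried arm satisfies:*

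1. *$\omega\le1/(d\sqrt{N_i})$ if $t$ is early, and $\omega\le b\eta+1/(d\sqrt{N_i})$ if $t$ is late.*
2. *$b|v|\le|\bar y_i|+\omega$ and $bvf_i(x)\le\omega|\bar y_i|+\omega^2$.*
3. *$N_i\le1.3\min_jN_j$.*

*Proof.* We have $Z\ge b_*\sqrt{I_0}\ge\sqrt{k/3}/L^2$. Using (E1), for every $u\in[-1,1]$,

$$|f_i(u)|=|f_i(x^\circ)|+b|u-x^\circ|,\qquad w_i(u)\le2N_i^{-1/2}+b|u-x^\circ| .$$

Compare in (7) with the grid point nearest to $x^\circ$. This gives

$$(1-\Gamma-d^{-2})\,\omega\le(1+\Gamma+d^{-2})\,b\eta/2+4d^{-2}N_i^{-1/2},$$

and item 1 follows.

The numbers $b(x^\circ-\bar x_i)$ and $f_i(x^\circ)$ have a nonpositive product, and their absolute values sum to $|\bar y_i|$. Passing from $x^\circ$ to $x$ adds the same number $\pm\omega$ to both. This gives item 2.

Items 1 and 2 imply $N_iw_i(x)^2=1+O(L/Z^2)=1+o(1)$. Item 3 now follows from (7) and (9). ∎

Let $\tau_2$ be the first time after $\tau_1$ at which $b\eta\sqrt{N^+}\ge K\sqrt L$.

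**Lemma 11.** *For $\tau_1\le t\le\tau_2$, with $b_t^+=\max_{\tau_1\le s\le t}b_s$:*

1. *$b_t\ge(1-d^{-1/3})b_t^+$ if $t$ is early, and $b_t\ge b_t^+/2$ if $t$ is late.*
2. *$N^+\le2\min_jN_j$.*
3. *$Z^2\ge(1-o(1))dL$ if $N^+\ge dN_0/L^6$, and $Z^2\ge AkL/5$ if $t$ is late.*

*Proof.* The claims hold at $\tau_1$. Assume they hold up to some $t<\tau_2$.

We first check that Lemma 10 applies up to time $t$. We have $b\ge2b_*$, so $N^+\le K^2L^5N_0/\eta^2$ and $t=o(T)$. If $N^+<dN_0/L^6$, then

$$\Gamma\le2\beta\sqrt{N^+}/(b_*I_0)=O(L^{-1/2}).$$

Otherwise claim 3 and $\beta^2\le(1-\varepsilon)dL$ give $\Gamma\le1-\varepsilon/3$, and $\Gamma\le1/100$ at late times. This is the step that uses the constant in (2). Claim 2 at time $t+1$ follows from Lemma 10(3).

*Claim 1.* By (6) and Lemma 10(2), the increment of $b$ is at least the increment of $M$ minus $b\lambda$, where $\lambda=(\omega|\bar y_i|+\omega^2)/Z^2$. Over early steps,

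$$\sum\lambda\le\frac{3L^4}k\sum\frac{4\sqrt L}{dN_i}=O(L^6/d).$$

At late steps up to $t$ we have $b\le2b_t$, so $\omega\le2K\sqrt{L/N_t^+}+1/(d\sqrt{N_i})$. There are at most $kN_t^+$ steps, and $\sum N_i^{-1/2}\le2k\sqrt{N_t^+}$ over them. Hence $\sum(\omega|\bar y_i|+\omega^2)\le9K^2kL$, and the late steps contribute at most $45K^2/A<1/4$ to $\sum\lambda$.

By (E4), $M$ changes by $O(L^3/\sqrt d)\,b_*$ over any interval. Summing from the time at which $b_t^+$ is attained proves claim 1 at time $t+1$.

*Claim 3.* We first show that, at early times, the root of a typical block lies in $[-1,1]$ once its count is at least $L^{11}N_0$.

Let the block have a positive push at $N$, and let $\hat b$ be the slope when its count reaches $N$. From count $N/2$ on, (E1) and Lemma 10 show that $|\bar y_i|/b=o(1)$ and that $\bar x_i$ moves by $o(1)$ in total. So if $\bar x_i\le0$ at count $N/2$, the root stays below $1$.

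Otherwise the root lies in $[-1,1]$ during the push, and so $bv=-\bar y_i\pm\omega$. By claim 1, $b\le2\hat b$ during the push and $b\ge\hat b/2$ afterwards. The terms $\omega$ move $\bar x_i$ by $O(1/(db_*\sqrt N))$ in total, which is $o(1/(\hat b\sqrt N))$ by (E2). After the push, therefore,

$$1-\bar x_i\ge\frac1{3\hat b}\sum_{N/2\le N'<N}\frac{\bar y_i(N')}{N'}-\frac2{\hat b}\sum_{N'\ge N}\frac{|\bar y_i(N')|}{N'}-\frac{o(1)}{\hat b\sqrt N}\ge\frac1{4\hat b\sqrt N}.$$

At counts of at least $L^{11}N_0$, we have $|\bar y_i|/b\le6/(\hat b\sqrt{LN})$, which is smaller. So the root stays below $1$. In the same way, the negative push keeps it above $-1$.

For these queries $b|v|\ge|\bar y_i|-\omega$, so $b^2v^2\ge\bar y_i^2-6\sqrt L/(dN_i)$. Let $R$ be either value in (8), and suppose $N^+\ge2RN_0$ at time $t+1$. By claim 2, all queries at counts below $RN_0$ have been made, and at early times. By (6), (8) and (E6),

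$$Z_{t+1}^2\ge\Bigl(\frac{b_{t+1}}{b_{t+1}^+}\Bigr)^2\sum\rho\,b^2v^2\ge\Bigl(\frac{b_{t+1}}{b_{t+1}^+}\Bigr)^2(1-o(1))\,k\log R,$$

where the sum runs over the queries since $\tau_1$. With claim 1, this proves claim 3. ∎

### B.5 Stage 3: Each Block Settles on One Arm

Let $\bar N$ and $\bar b$ be the values of $N^+$ and $b$ at $\tau_2$, and put $g=\bar b\eta$. The time $\tau_2$ is late, and one step changes $b$ by at most $4/I_0=o(b_*)$. Hence

$$K^2L\le g^2\bar N\le1.1K^2L,\qquad\frac{k\bar N\eta^2}{I_{\tau_2}}=\frac{kg^2\bar N}{Z_{\tau_2}^2}\le10^{-4}. \tag{11}$$

Let $\tau$ be the first time at which $N^+=4\bar N$, capped at $T$. The cap is not reached on the good events, since $4k\bar N=o(T)$. For each block, fix a grid cell $[p_i-\eta/2,\,p_i+\eta/2]$ that contains $\bar x_i$ at time $\tau_2$.

**Queries stay in the cells.** We show by induction that, up to $\tau$,

- $|b-\bar b|\le\bar b/100$,
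- $N^+\le2\min_jN_j$, and
- every query to block $i$ is an endpoint of its cell, so that $\bar x_i$ stays in the cell.

Under these conditions $\Gamma\le1/100$, and Lemma 10 preserves the balance of the counts. Also $N_i^{-1/2}\le g$, and $|\bar y_i|\le g/200$ by (E1).

Let $x$ be a grid point outside the cell, and let $x'$ be the nearer endpoint. Then

$$|f_i(x)|-|f_i(x')|\ge b|x-x'|-2|\bar y_i|\ge0.9\,b|x-x'| .$$

The width terms differ by at most $b|x-x'|/100$. The error terms in (7) are $o(b|x-x'|)$, because $w_i(u)\le g+b|u-\bar x_i|$. So $x$ is not queried.

Consequently $|v|\le\eta$ and $|f_i(x)|\le2g$ at every query. By (11),

$$\sum|\rho vf_i(x)/I'|\le8k\bar Ng\eta/I_{\tau_2}\le\bar b/1000. \tag{12}$$

With (6) and (E4), this closes the induction.

**The midpoint repels.** Fix a block $i$. Put

$$D=N_i(\bar x_i-p_i),\qquad X=-N_if_i(p_i)=bD-N_i\bar y_i .$$

The values of $|f_i|$ at the two endpoints differ by $\min\{2|X|/N_i,\,b\eta\}$, and the smaller one is on the side $\operatorname{sign}(X)$. Their width terms differ by at most $\beta\eta^2\sqrt{N_i}/I=O(g\sqrt{L/d})$. So by (7), the endpoint on the other side can be queried only when $g|X|=o(1)$.

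Let $\phi(X)=\log\cosh(gX)$. A query to another block changes $X$ by $D(b'-b)$. A query $(i,x)$ changes it by

$$b(x-p_i)-y+D'(b'-b).$$

We have $|D|,|D'|\le2\bar N\eta$. By (6) and (11), the coefficient of the label in $D(b'-b)$ or $D'(b'-b)$ is at most $1/k$ in absolute value. In particular, a query to block $i$ changes $X$ by $\pm1+o(1)$.

We bound the increments of $\phi$ from below. For queries to other blocks we use convexity. For queries to block $i$ we use Taylor's theorem, with $|\phi'''|\le g^3=o(g^2)$. There are three kinds of terms.

1. Each query to block $i$ contributes
$$\phi'(X)\,b(x-p_i)+\tfrac12\phi''(X)-o(g^2)\ge0.495g^2\bigl(|\tanh gX|+\operatorname{sech}^2gX\bigr)-o(g^2)\ge0.49g^2 .$$
By balance, there are at least $\bar N$ such queries.
2. The predictable part of $b'-b$ contributes at least $-0.002g^2\bar N$ in total, by (12).
3. The terms linear in the labels form a martingale whose squared coefficients sum to at most $5g^2\bar N$. Stop it before this bound would be exceeded, and condition on the history at $\tau_2$. By Azuma's inequality, it falls below $-0.08g^2\bar N$ with probability at most $d^{-640}$.

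So with probability $1-o(1)$, every block has $g|X|\ge\phi(X)\ge0.4g^2\bar N$ at time $\tau$. Then $|f_i(p_i)|\ge g/10$, and hence $|\bar x_i-p_i|\ge0.09\eta$. Let $x_i^*$ be the grid point nearest to $\bar x_i$. At time $\tau$,

$$|\bar x_i-x_i^*|\le0.41\eta,\quad|\bar y_i|\le\frac g{200},\quad2\bar N\le N_i\le4\bar N,\quad|b-\bar b|\le\frac{\bar b}{100},\quad\|\tilde\vartheta\|_V\le d. \tag{13}$$

### B.6 Stage 4: The Rule Never Leaves the Anchors

Now let $\theta^*$ be any small parameter. Statements (11) and (13), the bound $Z_{\tau_2}^2\ge AkL/5$, the bound $\bar b\ge2b_*$ and item 1 of Proposition 6 concern only the history up to $\tau$. By (3), they still hold with probability $1-o(1)$. Condition on such a history.

Give each anchor an infinite sequence of future labels. Their expectations have absolute value at most $\Delta_0\le g/200$. A centered walk with 1-subgaussian steps crosses the line $j\mapsto c_1+c_2j$ with probability at most $e^{-2c_1c_2}$. Take $c_1=N_{i,\tau}g/100$ and $c_2=g/100$. Then, except with probability $2kd^{-400}$, we have $|\bar y_i|\le g/50$ for all $i$ for as long as only anchors are queried.

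Suppose only anchors have been queried between $\tau$ and $t$. Then $\bar x_i$ has moved towards $x_i^*$. The sums $B_i=\sum_{s\in\text{block }i}(x_s-x_i^*)$ are unchanged and satisfy $|B_i|\le0.41\eta N_{i,\tau}$. We also have

$$J=\sum_s(x_s-x_{i_s}^*)y_s-\sum_iB_i\bar y_i,\qquad I=\sum_s(x_s-x_{i_s}^*)^2-\sum_i\frac{B_i^2}{N_i},$$

and the sums over $s$ are unchanged. So $|J_t-J_\tau|\le k\bar N\eta g$ and $0\le I_t-I_\tau\le k\bar N\eta^2$. By (11), $b_t\in[0.98\bar b,1.02\bar b]$, and hence $\Gamma\le1/100$.

Moreover,

$$\|\tilde\vartheta_t\|^2_{V_\tau}=\sum_iN_{i,\tau}f_i(\bar x_{i,\tau})^2+b_t^2I_\tau\le4k\bar Ng^2+1.1d^2\le4d^2 .$$

By (11), each anchor has squared norm at most $2/N_{i,\tau}$ with respect to $V_\tau^{-1}$. So Lemma 7 applies with $\sigma=\tau$.

For any grid point $x\ne x_i^*$,

$$|f_i(x)|-|f_i(x_i^*)|\ge b|x-x_i^*|-0.82\,b\eta-g/25\ge0.13\,b|x-x_i^*| .$$

The width terms differ by at most $b|x-x_i^*|/100$, and the errors in Lemma 7 are $o(b|x-x_i^*|)$ uniformly in $t$. So the anchor is the unique maximizer of $\mathsf{RU}_t$ in its block, and the next query is again an anchor. By induction, this proves item 2 of Proposition 6.

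Finally, $\operatorname{sign}(x-x_i^*)f_i(x)\ge b|x-x_i^*|/2$ for every grid point $x\ne x_i^*$. By Lemma 7, the MLE has the same sign as $f_i(x)$. This proves item 3. ∎
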